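\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Id}{\mathrm{Id}}

\title{Asymptotic controllability of Bloch equations: logarithmic decay in mean square and obstruction to pointwise convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an ensemble of half-spins whose Larmor frequencies fill a bounded interval. We ask whether one control can make the state converge to the pole $e_3$ as $t\to+\infty$, and not only along a sequence of times. In $L^2$ the answer is yes, for every measurable initial profile, with smooth controls of arbitrarily small amplitude. For $H^s$ profiles, $s>0$, the distance to $e_3$ can be made $o((\log t)^{-1/2})$. The exponent $1/2$ is optimal: for every constant profile other than $e_3$, and for a dense set of smooth profiles, every locally integrable control gives $\int_1^\infty\|M(t)-e_3\|_{L^2}^2\,dt/t=+\infty$. For these constant profiles, and again for a dense set of smooth ones, no such control gives uniform or almost everywhere convergence. More precisely, the state can tend to $e_3$ along a sequence of times only if the height of almost every spin has a nonpositive lower limit. We show that this threshold, the equator, is sharp.
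\end{abstract}

\section{Introduction}

\subsection{Studied system, bibliography}

A continuum of spins with different Larmor frequencies, driven by a single radio frequency field, is a basic example of a bilinear control system with continuous spectrum. Let $I=(\omega_*,\omega^*)$ be a bounded interval and let $(e_1,e_2,e_3)$ be the canonical basis of $\R^3$. Denote by $\Omega_x,\Omega_y,\Omega_z$ the matrices of the maps $e_1\times\cdot$, $e_2\times\cdot$, $e_3\times\cdot$. The magnetization $M=(x,y,z)\in\Sp$ solves
\begin{equation}\label{Bloch}
\frac{\partial M}{\partial t}(t,\omega)=\big(\omega\Omega_z+u(t)\Omega_x+v(t)\Omega_y\big)M(t,\omega),
\qquad M(0,\omega)=M_0(\omega),
\end{equation}
for $t\geqslant0$ and $\omega\in I$. A \emph{profile} is a measurable map $I\to\Sp$. The \emph{control} is $w:=-v+iu$. Unless stated otherwise, it is any element of $L^1_{loc}([0,+\infty),\C)$. The error is measured by
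$$V(t):=\int_I|M(t,\omega)-e_3|^2\,d\omega .$$

The approximate controllability of (\ref{Bloch}), including with controls of bounded amplitude, goes back to Li and Khaneja \cite{LK06,LK09}; see also \cite{RABS}. Beauchard, Coron and Rouchon \cite{BCR} proved it in the uniform norm, with unbounded controls. They also proved that exact controllability fails in finite time with controls in a ball of $L^2(0,T)$. Finally, they built unbounded controls which steer the state to a pole in infinite time, locally. They left open the infinite time problem with bounded controls. Feedback laws based on trains of $\pi$-pulses were then studied in \cite{BPR1,BPR2}, and \cite{Maciel} replaces these pulses by adiabatic ones. Finite and countable ensembles are treated in \cite{CG}.

\subsection{Infinite time issues}

In \cite[section 5]{BCR}, the convergence takes place along a sequence of times, and between two of them the whole ensemble visits the opposite pole. In \cite{BPR1}, it takes place after a change of variables which removes the $\pi$-pulses. In both cases, the solution of (\ref{Bloch}) itself has no limit. Convergence along a sequence can always be obtained by iterating an approximate controllability result. The question addressed here is whether the trips between the poles can be avoided, so that
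$$M(t,\cdot)\to e_3\quad\text{when }t\to+\infty,$$
and at which speed. The answer depends on the topology.

\begin{itemize}
\item \emph{In $L^2$, every profile can be steered to $e_3$} (Theorem \ref{thm:pos}). The control is smooth, has arbitrarily small amplitude and tends to $0$. The overshoot of $V$ is arbitrarily small. If $M_0\in H^s$ for some $s>0$, one can achieve $V(t)=o(1/\log t)$, and also $V(t)=o(1/(\log t\,\log\log t))$, and so on.

\item \emph{These rates are optimal on the scale of iterated logarithms} (Theorem \ref{thm:neg} and Corollary \ref{cor:neg}). For every constant profile other than $e_3$, and for a dense set of smooth profiles, every control gives $\int_1^\infty V(t)\,dt/t=+\infty$. This applies to the inversion problem $M_0\equiv-e_3$.

\item \emph{Pointwise convergence is impossible in general} (Theorem \ref{thm:cap} and Corollary \ref{cor:cap}). For every constant profile other than $e_3$, and for a dense set of smooth profiles, a control such that $\liminf V=0$ forces $\liminf_{t\to\infty}z(t,\omega)\leqslant0$ for almost every $\omega$.

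\item \emph{The equator is the exact threshold} (Theorem \ref{thm:equator}). Every continuous profile can be steered to $e_3$, uniformly and along a sequence of times, with $\liminf_{t\to\infty}\min_\omega z(t,\omega)\geqslant0$.
\end{itemize}

The first item settles the infinite time problem of \cite{BCR} in $L^2$, when ``bounded'' refers to the amplitude. When it refers to the energy, the answer is negative (Proposition \ref{prop:energy}). The two obstructions come from uniqueness theorems. For instance, among the trajectories with $\int_1^\infty V\,dt/t<\infty$, the restriction of $M_0$ to any set of positive measure determines the control.

These results have a classical counterpart. By the theorems of Abel and of Lusin and Privalov, a trigonometric series with positive frequencies that converges almost everywhere cannot have an arbitrary sum. On the other hand, Kozma and Olevski\u{\i} \cite{KO} proved that the sum is arbitrary when convergence in measure is used. From their work, and from Menshov's, comes the idea of treating small intervals one after the other. For the lower bounds, we write (\ref{Bloch}) as a Zakharov--Shabat system, as is usual in pulse design \cite{Epstein,Magland}. Convergence results for the associated nonlinear Fourier series, such as \cite{AMT}, concern square summable coefficients. Theorems \ref{thm:neg} and \ref{thm:cap} assume no bound on the control at infinity.

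\subsection{Outline and open problems}

Section \ref{sec:lin} shows that the linearized system is not asymptotically controllable in $L^2$. Section \ref{sec:pos} gives the positive result for the nonlinear system, and section \ref{sec:neg} the optimality of the rate. Section \ref{sec:cap} deals with pointwise convergence. Section \ref{sec:comp} considers Dirac masses and controls of finite energy, and compares the results with \cite{BCR,BPR1}.

Two questions are left open. The first is the optimal rate in $L^p$ for $2<p<\infty$. The second is the existence of a \emph{continuous} time-varying feedback which stabilizes $e_3$ in $L^2$; we only obtain a sampled one.

Let us fix some conventions. A rotating frame and a change of time scale reduce all the statements to
$$I=(0,\pi),$$
which is assumed from now on. The letter $C$ denotes constants that may change from line to line. We write $\log^{[j]}$ for the $j$-th iterate of $\log$. The propagators of (\ref{Bloch}) are rotations. Hence two solutions with the same control stay at a constant distance for each $\omega$, and errors add up when propagators are composed.

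\section{Linearized system around $(M\equiv e_3,\ w\equiv0)$}\label{sec:lin}

With $Z=x+iy$, the linearized system is $\partial_tZ=i\omega Z-w$.

\begin{Prop}\label{prop:lin}
Let $Z_0\in L^2(I)$ vanish on a subinterval. If some control gives $Z(t)\to0$ in $L^2(I)$ when $t\to+\infty$, then $Z_0=0$.
\end{Prop}

\textbf{Proof of Proposition \ref{prop:lin}:} The entire functions $g_T(\omega):=\int_0^Tw(t)e^{-i\omega t}dt$ are bounded in $L^2(I)$ and tend to $Z_0$ in this space. For $\eta>0$, an integration by parts gives
$$g_T(\xi-i\eta)=e^{-\eta T}g_T(\xi)+\eta\int_0^Te^{-\eta t}g_t(\xi)\,dt .$$
Thus $g_T$ converges on the half-strip $I-i(0,\infty)$ to a holomorphic function $g$, and $g(\cdot-i\eta)\to Z_0$ in $L^2(I)$ when $\eta\to0$. The extension of $g$ by $0$ across the subinterval solves the Cauchy--Riemann equations in the sense of distributions. So $g=0$ and $Z_0=0$. $\Box$

\section{Asymptotic controllability in $L^2$ with small controls}\label{sec:pos}

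For $q\geqslant1$ and $t$ large, let
$$h_q(t):=\frac1{\log t\;\log^{[2]}t\cdots\log^{[q]}t}.$$

\begin{thm}\label{thm:pos}
Let $M_0$ be a profile and $\epsilon>0$.

\textbf{(i)} There exists $w\in C^\infty([0,+\infty))$ such that $|w(t)|\leqslant\epsilon$ and $V(t)\leqslant V(0)+\epsilon$ for every $t\geqslant0$, and such that $w(t)\to0$ and $V(t)\to0$ when $t\to+\infty$.

\textbf{(ii)} If $M_0\in H^s(I,\R^3)$ for some $s>0$, and if $q\geqslant1$, one may also require $V(t)=o(h_q(t))$.
\end{thm}

Cut $I$ into $n$ intervals of length $\pi/n$, called \emph{cells}. Let $\Delta_n(M)$ be the minimum of $\|M-M^\sharp\|_{L^2}^2$ over the profiles $M^\sharp$ which are constant on each cell. Theorem \ref{thm:pos} rests on the following statement, proved in section \ref{sub:sweep}.

\begin{Prop}\label{prop:sweep}
There is a constant $C_0$ with the following property. Let $n\geqslant10$ and let $M_0$ be a profile. Split the cells into $m$ nonempty groups, with unions $J_1,\dots,J_m$, and set $\tau_j:=(2^j-1)n^{40}$. Then there exists $w\in C_c^\infty((0,\tau_m))$ with $|w|\leqslant n^{-3}$ such that
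\begin{gather}
V(t)\leqslant V(0)+4|J_j|+C_0/n\quad\text{for }t\in[\tau_{j-1},\tau_j],\ 1\leqslant j\leqslant m,\label{during}\\
V(\tau_m)\leqslant\Delta_n(M_0)+C_0/n.\label{after}
\end{gather}
\end{Prop}

We call such a control a \emph{sweep}.

\subsection{Heuristic}

After a time $t$, the free precession has wound the profile by the angle $\omega t$. A spin echo \cite{Hahn} unwinds it: the spins are inverted, and they are brought back after a further time $t$. If this is done on a band $J$ only, then $V$ increases by at most $4|J|$ during the echo, and the band can be corrected afterwards. But the elapsed time has doubled. Under the constraint $V(t)\lesssim h(t)$, one thus corrects a band of width $h(2^j)$ during $[2^j,2^{j+1}]$. The interval $I$ is covered infinitely many times exactly when $\int^\infty h(t)\,dt/t=+\infty$.

There is one difficulty. The pulses which invert a band also shift the phases of the other spins, by large amounts. These shifts will be included in the echo.

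\subsection{Proof of Theorem \ref{thm:pos} thanks to Proposition \ref{prop:sweep}}

Averaging over the choices $M^\sharp=M(\omega')$, $\omega'\in Q$, on each cell $Q$, we get
\begin{equation}\label{Delta}
\Delta_n(M)\leqslant\sum_Q\frac1{|Q|}\int_Q\int_Q|M(\omega)-M(\omega')|^2\,d\omega\,d\omega'.
\end{equation}
In particular, $\Delta_n(M)\to0$ for every profile $M$. We concatenate sweeps on intervals $[t_k,t_{k+1}]$, with $n=n_k$.

\textbf{(i)} Take $t_0=0$ and groups made of one cell. Given $t_k$, choose $n_k\geqslant k+10$ so that $n_k^{-3}\leqslant\epsilon$ and
$$\Delta_{n_k}(M(t_k))+(4\pi+C_0)/n_k\leqslant2^{-k-1}\epsilon .$$
Then $V\leqslant V(0)+\epsilon$ on $[t_0,t_1]$, and $V\leqslant2^{1-k}\epsilon$ on $[t_k,t_{k+1}]$ for $k\geqslant1$.

\textbf{(ii)} Since $h_{q+1}=o(h_q)$, it is enough to obtain $V=O(h)$ for $h:=h_q$ and any $q$. We may assume $\gamma:=2s\leqslant1$. By Duhamel's formula, the propagator at time $t$ is $t$-Lipschitz in $\omega$, whatever the control. So (\ref{Delta}) gives
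$$\Delta_n(M(t))\leqslant C(n^{-\gamma}+t^2n^{-2}).$$
Take $w=0$ on $[0,t_0]$ with $t_0$ large, and set $n_k:=\lceil t_k^2\rceil$, $\sigma_k:=n_k^{40}$. In the $k$-th sweep, the group $J_j$ receives $\lceil n_kh(2^j\sigma_k)/\pi\rceil$ cells, until none is left. This happens because $\sum_jh(2^j\sigma_k)=+\infty$; the last group may be smaller. Since $t_k+\tau_j\leqslant2^j\sigma_k$ and $h$ decreases, we get
\begin{equation}\label{sweepk}
V(t)\leqslant V(t_k)+4h(t)+C/n_k\ \text{ on }[t_k,t_{k+1}],\qquad V(t_{k+1})\leqslant Cn_k^{-\gamma}.
\end{equation}

The function $\Lambda:=\log^{[q+1]}$ is a primitive of $h(t)/t$. We have $\sum_{j<m}h(2^j\sigma_k)\leqslant\pi$ and $2\sigma_k\leqslant t_k^{81}$. Hence
$$\Lambda(t_{k+1})\leqslant\Lambda(2^m\sigma_k)\leqslant\Lambda(2\sigma_k)+\pi\leqslant\Lambda(t_k)+\log81+\pi .$$
On the other hand, $\Lambda(\exp(t^\gamma))-\Lambda(t)\to+\infty$. For $t_0$ large and $k\geqslant1$, it follows that $t_{k+1}\leqslant\exp(t_{k-1}^\gamma)$, and so
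$$h(t_{k+1})\geqslant(\log t_{k+1})^{-2}\geqslant n_{k-1}^{-\gamma}.$$
With (\ref{sweepk}), this gives $V(t)\leqslant Ch(t)$ for $t\geqslant t_1$. The constants do not depend on $t_0$, so the properties in (i) also hold for $t_0$ large. $\Box$

\begin{rk}
Let $n_k$ be the least $n\geqslant10$ such that $\Delta_n(M(t_k))+(4\pi+C_0)/n\leqslant V(t_k)/2$, and switch the control off if $V(t_k)=0$. This is a sampled feedback, with state dependent sampling times, for which $V\leqslant2^{1-k}V(0)$ on $[t_k,t_{k+1}]$. It makes $e_3$ Lyapunov stable and globally attractive in $L^2(I,\Sp)$.
\end{rk}

\subsection{Two elementary pulses}

We set
$$a:=n^{-3},\qquad\ell:=n^5,\qquad N:=n^{12},\qquad L_0:=n^{26}.$$
Let $G$ be the set of $\omega\in I$ at distance at least $a$ from the endpoints of the cells, so that $|I\setminus G|\leqslant2n^{-2}$. A rotation around $e_3$ is called \emph{vertical}. A rotation sending $e_3$ to $-e_3$ is called a \emph{flip}. A flip $H$ is a half-turn around a horizontal axis, so
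\begin{equation}\label{flip}
HDH=D^{-1}\quad\text{for every vertical }D,\qquad\text{and in particular }H^2=\Id.
\end{equation}

The first pulse is a classical adiabatic passage (see e.g.\ \cite{LK09,RABS}, and \cite{Conolly} for its use in pairs). Fix $\chi\in C_c^\infty((0,1),[0,1])$ equal to $1$ on $[1/3,2/3]$. Fix a smooth nondecreasing $\nu_0$, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. For a cell $Q=(\alpha,\beta)$, let $\nu:=\alpha+(\beta-\alpha)\nu_0$. The \emph{chirp} $P_Q(L)$ is the control defined on $[0,L]$ by
$$(u+iv)(t)=a\chi(t/L)e^{i\varphi(t)},\qquad\varphi(t):=\int_0^t\nu(t'/L)\,dt'.$$

\begin{Lem}\label{lem:chirp}
Let $\omega\in G$ and $L\geqslant L_0$. Up to an error $Cn^{-14}$, the propagator of $P_Q(L)$ is a flip if $\omega\in Q$, and is $\exp(L\theta_Q(\omega)\Omega_z)$ if $\omega\notin Q$, where $\theta_Q(\omega)\in\R$ does not depend on $L$. If $\mathrm{dist}(\omega,Q)\geqslant\pi/n$, the propagator at any intermediate time moves $e_3$ by at most $C/n$.
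\end{Lem}

\textbf{Proof of Lemma \ref{lem:chirp}:} Let $r:=t/L$. In the frame $\exp(\varphi\Omega_z)$, the field is $b(r)=(a\chi(r),0,\omega-\nu(r))$. We have $|b|\geqslant a$, because $\chi=1$ whenever $\nu\notin\{\alpha,\beta\}$. Write $b=\rho\,(\sin\vartheta,0,\cos\vartheta)$, with $\rho:=\mathrm{sign}(\omega-\alpha)|b|$ and $\vartheta$ continuous, $\vartheta(0)=0$. Then
$$|\rho'|\leqslant C,\qquad|\vartheta'|\leqslant C/a,\qquad|\vartheta''|\leqslant C/a^2.$$
Let $\Theta(r):=L\int_0^r\rho$. The propagator equals $e^{\varphi\Omega_z}e^{\vartheta\Omega_y}e^{\Theta\Omega_z}K(r)$, where
$$K'=AK,\qquad K(0)=\Id,\qquad A:=-\vartheta'e^{-\Theta\Omega_z}\Omega_ye^{\Theta\Omega_z}.$$
The nonzero entries of $A$ are $\pm\vartheta'\cos\Theta$ and $\pm\vartheta'\sin\Theta$. An integration by parts gives $\|\mathcal A\|\leqslant C/(La^3)$ for $\mathcal A(r):=\int_0^rA$. Since $K-\Id=\mathcal AK-\int_0^r\mathcal AAK$, we obtain
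$$\|K-\Id\|\leqslant C/(La^4)\leqslant Cn^{-14}.$$
If $\omega\in Q$, then $\sin\vartheta\geqslant0$ and $\vartheta(1)=\pi$, which gives a flip. If $\omega\notin Q$, then $\cos\vartheta>0$, $|\vartheta|\leqslant a/\mathrm{dist}(\omega,Q)$ and $\vartheta(1)=0$. The result follows with $\theta_Q:=\int_0^1(\nu+\rho)$. $\Box$
\medskip

The second pulse is a small Fourier synthesis, in the spirit of \cite[section 5]{BCR}. For $g\in\C$, let $X[g]:=\Re(g)\Omega_x+\Im(g)\Omega_y$.

\begin{Lem}\label{lem:weak}
Let $g:I\to\C$ be constant on each cell, with $|g|\leqslant\pi$. There is a smooth compactly supported control of duration $2\ell$ and amplitude at most $2/N$ whose propagator is, for $\omega\in G$ and up to an error $Cn^{-14}$,
$$e^{\ell\omega\Omega_z}\exp\big(X[g(\omega)]/N\big)\,e^{\ell\omega\Omega_z}.$$
At intermediate times, the propagator moves $e_3$ by at most $C/n$.
\end{Lem}

\textbf{Proof of Lemma \ref{lem:weak}:} Fix $\chi_0\in C_c^\infty((-1,1),[0,1])$ with $\chi_0(0)=1$. On $[-\ell,\ell]$, take $u+iv=W/N$, where
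$$W(t):=\frac{\chi_0(t/\ell)}{2\pi}\int_Ig(\omega)e^{i\omega t}\,d\omega .$$
Then $|W|\leqslant2$. The propagator is $e^{\ell\omega\Omega_z}Ke^{\ell\omega\Omega_z}$ with
$$K=\Id+X[\widehat W(\omega)]/N+O(\ell^2/N^2),\qquad\widehat W(\omega):=\int W(t)e^{-i\omega t}dt .$$
The function $\widehat W$ is the convolution of $g1_I$ with $\ell\kappa(\ell\,\cdot)$, where $\kappa$ is a fixed Schwartz function of integral $1$. Thus $|\widehat W-g|\leqslant C/(\ell a)$ on $G$. Finally, $1/(N\ell a)=\ell^2/N^2=n^{-14}$, and the $L^1$ norm of the control is at most $4\ell/N$. $\Box$

\subsection{Proof of Proposition \ref{prop:sweep}}\label{sub:sweep}

Let $M^\sharp$ realize $\Delta_n(M_0)$. Choose $g_j$ constant on each cell and vanishing outside $J_j$, with $|g_j|\leqslant\pi$ and $\exp(X[g_j])M^\sharp=e_3$ on $J_j$. Let $W_j$ be the pulse given by Lemma \ref{lem:weak} for $g_j$. Let $\Pi_j$ be the concatenation of the chirps $P_Q(L_0)$, $Q\subset J_j$.
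\medskip

\emph{First step: the control.} Assume that it is built on $[0,\tau_{j-1}]$, using only chirps on the cells of $J_1\cup\dots\cup J_{j-1}$. For such a cell, let $L_Q\geqslant2L_0$ be the total duration of the chirps on $Q$ used so far. Let $T_0:=\tau_{j-1}-\sum_QL_Q$. On $[\tau_{j-1},\tau_j]$, we apply successively:
\begin{itemize}
\item[(a)] $\Pi_j$; then, for each of the earlier cells $Q$, two consecutive chirps $P_Q(L_Q/2)$; then $w=0$ during $T_0$; then $\Pi_j$;
\item[(b)] $N$ times the sequence $(\mathcal R,W_j,\mathcal R)$, where $\mathcal R$ consists of $\Pi_j$, then $w=0$ during $\ell$, then $\Pi_j$;
\item[(c)] $w=0$ until $\tau_j$.
\end{itemize}
This is possible because (a) and (b) last at most
$$\tau_{j-1}+(4N+2)nL_0+4N\ell\leqslant\tau_{j-1}+n^{40}=\tau_j-\tau_{j-1}.$$
The control is smooth and bounded by $n^{-3}$. The whole sweep contains at most $Cn^{13}$ elementary pulses. For $\omega\in G$, we may therefore replace their propagators by the ideal ones of Lemmas \ref{lem:chirp} and \ref{lem:weak}, with a total error $C/n$.
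\medskip

\emph{Second step: the ideal propagator.} Let $\omega\in G\cap J_j$. Up to time $\tau_{j-1}$, all the pulses act vertically, and $W_i$ acts as the free precession for $i<j$. So the propagator at time $\tau_{j-1}$ is
$$D=\exp\Big(\big(T_0\,\omega+\textstyle\sum_QL_Q\theta_Q(\omega)\big)\Omega_z\Big).$$
The middle part of (a) has the same propagator $D$. The propagator of $\Pi_j$ is a product of one flip and of vertical rotations, so it is a flip. By (\ref{flip}), the propagator from time $0$ to the end of (a) is $\Id$.

In the same way, $\mathcal R$ acts as $e^{-\ell\omega\Omega_z}$, so (b) acts as $\exp(X[g_j(\omega)])$. Afterwards, all the pulses act vertically, except the chirps on the cell of $\omega$. These come in consecutive identical pairs, which act as $\Id$. Therefore
\begin{equation}\label{done}
|M(\tau_m,\omega)-e_3|\leqslant|M_0(\omega)-M^\sharp(\omega)|+C/n,\qquad\omega\in G,
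\end{equation}
and (\ref{after}) follows.
\medskip

\emph{Third step: intermediate times.} Let $t\in[\tau_{j-1},\tau_j)$. Remove from $I$ the sets $J_j$ and $I\setminus G$. If a chirp on a cell $Q$ is running or starts at time $t$, remove also $Q$ and its neighbors. The removed set has measure at most $|J_j|+C/n$, and $|M-e_3|^2\leqslant4$ on it.

On the rest of $I$, the running pulse moves $e_3$ by at most $C/n$. By the second step, $|M(t)-e_3|$ is there bounded by $|M_0-e_3|+C/n$ on $J_i$ for $i>j$, and by the right-hand side of (\ref{done}) on $J_i$ for $i<j$. By minimality, $\int_Q|M_0-M^\sharp|^2\leqslant\int_Q|M_0-e_3|^2$ on each cell. This gives (\ref{during}). $\Box$

\section{Optimality of the logarithmic rate}\label{sec:neg}

From now on, $M$ and $\widetilde M$ are two solutions of (\ref{Bloch}), with controls $w$ and $\widetilde w$ in $L^1_{loc}$. A tilde marks the objects attached to the second one.

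\begin{thm}\label{thm:neg}
Assume that
\begin{equation}\label{logint}
\int_1^{+\infty}\big(V(t)+\widetilde V(t)\big)\frac{dt}t<+\infty,
\end{equation}
and that $M_0=R\widetilde M_0$ on a set $E\subset I$ of positive measure, for a constant $R\in SO(3)$. Then $Re_3=e_3$. If $R=\Id$, then $w=\widetilde w$ a.e.\ on $(0,+\infty)$ and $M_0=\widetilde M_0$ a.e.\ on $I$.
\end{thm}

\begin{Cor}\label{cor:neg}
Every control gives $\int_1^\infty V(t)\,dt/t=+\infty$ in each of the following cases.
\begin{itemize}
\item[(a)] $M_0$ is constant on a set of positive measure, and is not a.e.\ equal to $e_3$.
\item[(b)] $M_0=\exp(\theta\Omega_x)M_*$, where $M_*$ is any given profile and $\theta\in[0,2\pi)$ avoids at most one value, which depends on $M_*$.
\end{itemize}
\end{Cor}

For (a), compare $M$ with $\widetilde M\equiv e_3$, $\widetilde w=0$. The constant must be $e_3$, and one may then take $R=\Id$. For (b), compare two values of $\theta$. Case (b) provides a dense subset of $C^\infty([0,\pi],\Sp)$.

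Combining this with Theorem \ref{thm:pos}, we get a criterion. Let $h$ be a finite product of real powers of iterated logarithms. Then \emph{the bound $V=O(h)$ can be achieved from every smooth profile if and only if $\int^\infty h(t)\,dt/t=+\infty$.}

\subsection{Complex frequencies}

Consider, for $\omega\in\C$, the system
\begin{equation}\label{ZS}
\partial_tY_1=\tfrac12\overline wY_2,\qquad\partial_tY_2=i\omega Y_2-\tfrac12wY_1 .
\end{equation}
For $Y\in\C^2\setminus\{0\}$, let $\mathcal H(Y)\in\Sp$ be the point with $x+iy=2\overline{Y_1}Y_2/|Y|^2$ and $z=(|Y_1|^2-|Y_2|^2)/|Y|^2$. For real $\omega$, the map $\mathcal H$ sends the solutions of (\ref{ZS}) to those of (\ref{Bloch}). We set
$$d(Y,Y'):=\frac{|\det(Y,Y')|}{|Y|\,|Y'|}=\frac12|\mathcal H(Y)-\mathcal H(Y')|.$$
Given $R\in SO(3)$, we fix $U\in SU(2)$ such that $\mathcal H(UY)=R\mathcal H(Y)$, with $U=\Id$ if $R=\Id$.

Let $Y^T(t,\omega)$ be the solution of (\ref{ZS}) with $Y^T(T,\omega)=(1,0)$, and let
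$$\psi_T(\omega):=Y^T(0,\omega),\qquad p_T:=-\log|\psi_T| .$$
For real $\omega$, $\mathcal H(\psi_T)$ is the profile that $w$ steers exactly to $e_3$ in time $T$. Hence
\begin{equation}\label{bord}
|\mathcal H(\psi_T(\xi))-M_0(\xi)|=|M(T,\xi)-e_3|,\qquad\xi\in I.
\end{equation}
The function $\psi_T$ is entire and does not vanish, so $p_T$ is smooth and superharmonic.

\begin{Lem}\label{lem:psi}
Let $\omega=\xi-i\eta$ with $\xi\in\R$, $\eta\geqslant0$.

\textbf{(1)} $|\psi_T(\omega)|\leqslant1$, $|\psi_T(\xi)|=1$ and $|\psi_T(\overline\omega)|\leqslant e^{\eta T}$.

\textbf{(2)} For $T\leqslant T'$, $|\det(\psi_T,\psi_{T'})(\omega)|=e^{-\eta T}|Y_2^{T'}(T,\omega)|\leqslant e^{-\eta T}$.

\textbf{(3)} For $\xi\in I$, the normal derivative $D_T(\xi):=\lim_{\eta\to0}p_T(\xi-i\eta)/\eta$ satisfies
$$0\leqslant D_T(\xi)\leqslant\frac12\int_0^T|M(t,\xi)-e_3|^2dt+\frac T2|M(T,\xi)-e_3|^2 .$$

\textbf{(4)} For $t\leqslant T$, $Y^T(t,\xi-i\eta)\to(1,0)$ when $\eta\to+\infty$.
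\end{Lem}

\textbf{Proof of Lemma \ref{lem:psi}:} The identity $\partial_t|Y|^2=-2\Im(\omega)|Y_2|^2$ gives (1). It also shows that the backward propagators are contractions in the lower half-plane. Then Liouville's formula gives (2).

The same identity gives $p_T(\xi-i\eta)=\eta\int_0^T|Y_2^T|^2/|Y^T|^2\,dt$. Thus
\begin{equation}\label{DT}
D_T(\xi)=\int_0^T|Y_2^T(t,\xi)|^2dt=\frac14\int_0^T|\mathcal H(Y^T(t,\xi))-e_3|^2dt .
\end{equation}
As $|\mathcal H(Y^T(t,\xi))-M(t,\xi)|=|e_3-M(T,\xi)|$, we get (3). Finally,
\begin{equation}\label{Volterra}
|Y_2^T(t)|\leqslant\frac12\int_t^Te^{-\eta(t'-t)}|w(t')|\,dt',\qquad|Y_1^T(t)-1|\leqslant\frac12\int_t^T|w|\,|Y_2^T|,
\end{equation}
and (4) follows by dominated convergence. $\Box$
\medskip

The next lemma is a local Borg--Marchenko theorem. Such results are known for systems like (\ref{ZS}), see \cite{FKRS}. We include a proof, modeled on Bennewitz's \cite{Bennewitz}.

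\begin{Lem}\label{lem:BM}
Let $0<\tau\leqslant T$ and $\xi\in\R$. Assume that $\det(\psi_T,U\widetilde\psi_T)(\xi-i\eta)=O(e^{-\tau\eta})$ when $\eta\to+\infty$. Then $Re_3=e_3$. If $R=\Id$, then $w=\widetilde w$ a.e.\ on $(0,\tau)$.
\end{Lem}

\textbf{Proof of Lemma \ref{lem:BM}:} The first claim follows from Lemma \ref{lem:psi} (4). Let $R=\Id$ and $t<\tau$. By Lemma \ref{lem:psi} (2), (4) and the triangle inequality for $d$, we have $\det(\psi_t,\widetilde\psi_t)=o(e^{-t\eta})$ at $\omega=\xi-i\eta$. At this point, therefore,
$$\widetilde\psi_t=(1+o(1))\,\psi_t+(0,o(e^{-t\eta})).$$
Let $A(\omega):=\sum_{j=1}^2\overline{\psi_{t,j}(\overline\omega)}\,\widetilde\psi_{t,j}(\omega)$. It is entire, of exponential type, and bounded on $\R$. The same sum with $\psi_t$ in place of $\widetilde\psi_t$ equals $1$ on $\R$, hence on $\C$. With Lemma \ref{lem:psi} (1), we deduce that $A(\xi-i\eta)\to1$. Exchanging the two solutions gives $A(\xi+i\eta)\to1$.

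By the Phragm\'en--Lindel\"of principle in four quadrants, $A$ is bounded, so $A\equiv1$. The unit vectors $\psi_t(0)$ and $\widetilde\psi_t(0)$ are thus equal. At $\omega=0$, the backward propagator belongs to $SU(2)$ and is determined by its first column $\psi_t(0)$. So the two propagators agree for $t<\tau$, and the controls agree as well. $\Box$

\subsection{Averages of superharmonic functions}

For $f$ defined on the closed lower half-plane, let
$$\langle f\rangle_\eta:=\int_0^\pi f(\xi-i\eta)\sin\xi\,d\xi,\qquad[f]_{\xi,\rho}:=\frac2{\pi\rho}\int_0^\pi f(\xi+\rho e^{-i\theta})\sin\theta\,d\theta .$$

\begin{Lem}\label{lem:pot}
Let $f\geqslant0$ be continuous on the closed lower half-plane and superharmonic inside.

\textbf{(1)} The function $\eta\mapsto e^\eta\langle f\rangle_\eta$ is nondecreasing on $[0,+\infty)$.

\textbf{(2)} For $0<\eta\leqslant\rho/2$, $f(\xi-i\eta)\geqslant\eta\,(1-C\eta^2/\rho^2)\,[f]_{\xi,\rho}$, where $C$ is an absolute constant.

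\textbf{(3)} If $f$ is smooth up to $\R$ and vanishes on $\R$, with normal derivative $D$, then $\langle f\rangle_\eta\leqslant\sinh(\eta)\int_ID$ and $[f]_{\xi,\rho}\leqslant D(\xi)$.
\end{Lem}

\textbf{Proof of Lemma \ref{lem:pot}:} Let $P(\eta):=\langle f\rangle_\eta$. If $f$ is smooth, two integrations by parts give $P''\leqslant P-f(-i\eta)-f(\pi-i\eta)\leqslant P$. By mollification, $P''\leqslant P$ always holds in the sense of distributions. So $e^{-2\eta}(e^\eta P)'$ is nonincreasing. It cannot be negative, since $P$ would then become negative. This proves (1).

In the half-disc of center $\xi$ and radius $\rho$, the harmonic measure seen from $\xi-i\eta$ has, on the arc, the density
$$\frac2\pi\sum_{j\geqslant1}\Big(\frac\eta\rho\Big)^j\sin\frac{j\pi}2\,\sin j\theta=\frac{2\eta}{\pi\rho}\sin\theta\,\big(1+O(\eta^2/\rho^2)\big).$$
This proves (2). In (3), the first bound comes from $P''\leqslant P$ and $P(0)=0$. The second one comes from (2) with $\eta\to0$. $\Box$

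\subsection{Proof of Theorem \ref{thm:neg}}

The function $\det(\psi_T,U\widetilde\psi_T)$ is small on $E$, but only for very large $T$. We carry this smallness into the half-plane, halving $T$ each time the depth doubles. The losses are summable because of (\ref{logint}).
\medskip

\emph{First step: dyadic times.} By (\ref{logint}), there are $T_k\in[2^k,2^{k+1}]$ such that $\sum_k(V+\widetilde V)(T_k)<\infty$. Let
$$F_k:=\det(\psi_{T_k},U\widetilde\psi_{T_k}),\qquad S_k:=p_{T_k}+\widetilde p_{T_k},\qquad d_k:=d(\psi_{T_k},U\widetilde\psi_{T_k})=|F_k|e^{S_k},$$
$$\delta_k(\xi):=2^{-k}(D_{T_k}+\widetilde D_{T_k})(\xi),\qquad\epsilon_k:=\int_I\delta_k .$$
In the lower half-plane, $|F_k|\leqslant d_k\leqslant1$ and $S_k\geqslant0$. Lemma \ref{lem:psi} (3), Fubini's theorem and (\ref{bord}) give
\begin{equation}\label{sums}
\sum_k\epsilon_k<\infty,\qquad\sum_k\int_E|F_k|^2<\infty .
\end{equation}
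Lemma \ref{lem:psi} (2) and the triangle inequality give, when $\Im\omega=-\eta\leqslant0$,
\begin{equation}\label{telesc}
|d_k-d_{k+1}|\leqslant2\exp(-2^k\eta+S_k+S_{k+1}).
\end{equation}

\emph{Second step: from one scale to the next.} Let $n$ be a large integer and $\lambda:=2^n/8$. For $k\geqslant n$, set
$$\eta_k:=2^{n-k},\qquad f_k:=\min\{-\log|F_k|,\lambda\}.$$
The function $f_k$ satisfies the assumptions of Lemma \ref{lem:pot}. We claim that
\begin{equation}\label{switch}
f_k\geqslant f_{k+1}-S_k-S_{k+1}-2e^{-6\lambda}\qquad\text{on the line }\Im\omega=-\eta_k .
\end{equation}
Where $S_k+S_{k+1}\geqslant\lambda$, the right-hand side is negative. Elsewhere, (\ref{telesc}) and $f_{k+1}\leqslant\lambda$ give
$$|F_k|\leqslant d_{k+1}+2e^{-7\lambda}\leqslant e^{S_{k+1}-f_{k+1}}(1+2e^{-6\lambda}).$$
This proves (\ref{switch}), since its right-hand side is at most $\lambda$.

By Lemma \ref{lem:pot} (3), $\langle S_k+S_{k+1}\rangle_{\eta_k}\leqslant32\lambda(\epsilon_k+\epsilon_{k+1})$. Let $\mu_k:=e^{\eta_k}\langle f_k\rangle_{\eta_k}$. Integrating (\ref{switch}) and applying Lemma \ref{lem:pot} (1) to $f_{k+1}$, we get
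\begin{equation}\label{mu}
\mu_k\geqslant\mu_{k+1}-C\lambda(\epsilon_k+\epsilon_{k+1})-Ce^{-6\lambda}.
\end{equation}

\emph{Third step: $F_n$ is exponentially small in $2^n$.} By (\ref{sums}), there is an integer $K\in[n,n+e^{3\lambda}]$ such that $\int_E|F_K|^2\leqslant Ce^{-3\lambda}$. Thus $f_K=\lambda$ on $E$, except on a set of measure at most $Ce^{-\lambda}$. By Lemma \ref{lem:pot} (1), $\mu_K\geqslant\langle f_K\rangle_0$. Summing (\ref{mu}) for $n\leqslant k<K$, we obtain
$$e\,\langle f_n\rangle_1=\mu_n\geqslant\lambda\Big(\int_E\sin\xi\,d\xi-Ce^{-\lambda}-C\sum_{k\geqslant n}\epsilon_k\Big)-Ce^{-3\lambda}.$$
For $n$ large, the right-hand side is at least $\frac\lambda2\int_E\sin\xi\,d\xi$. In the half-plane $\Im\omega<-1$, the function $f_n$ dominates the Poisson integral of its boundary values. So, for every $\omega$ in this half-plane, there is $c(\omega)>0$ such that
\begin{equation}\label{expsmall}
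|F_n(\omega)|\leqslant\exp(-c(\omega)2^n)\qquad\text{for all large }n.
\end{equation}

\emph{Fourth step: decay along a vertical line.} By (\ref{sums}), almost every $\xi\in I$ satisfies $\sum_k\delta_k(\xi)<\infty$. Fix such a $\xi$, and let $n$ be so large that $\pi\sum_{k\geqslant n}\delta_k(\xi)\leqslant1/16$. Let $B:=\sum_{k\geqslant n}2^{-k}S_k$. By Lemma \ref{lem:pot} (3), for every $\rho>2$,
$$\int_{\pi/6}^{5\pi/6}B(\xi+\rho e^{-i\theta})\,d\theta\leqslant\frac\rho{16}.$$
Hence $B(\xi+\rho e^{-i\theta})\leqslant\rho/16$ for $\theta$ in a subset of $[\pi/6,5\pi/6]$ of measure at least $1$.

At such a point, the depth is at least $\rho/2$, and $S_k+S_{k+1}\leqslant2^k\rho/8$ for all $k\geqslant n$. Moreover $S_k=o(2^k)$, so $d_k\to0$ by (\ref{expsmall}). Summing (\ref{telesc}), we get at this point, for $\rho$ large,
$$|F_n|\leqslant d_n\leqslant2\sum_{k\geqslant n}e^{-3\cdot2^k\rho/8}\leqslant e^{-2^n\rho/4}.$$
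Thus $[-\log|F_n|]_{\xi,\rho}\geqslant2^n/(4\pi)$. Lemma \ref{lem:pot} (2) applies to $-\log|F_n|$ by truncation. Letting $\rho\to+\infty$, we conclude that
\begin{equation}\label{vertical}
|F_n(\xi-i\eta)|\leqslant\exp\Big(-\frac{2^n\eta}{4\pi}\Big),\qquad\forall\eta>0 .
\end{equation}

\emph{Fifth step: conclusion.} Lemma \ref{lem:BM} gives $Re_3=e_3$. If $R=\Id$, it gives $w=\widetilde w$ on $(0,2^n/(4\pi))$ for all large $n$. Then
$$\|M_0-\widetilde M_0\|_{L^2}=\|M(T_k)-\widetilde M(T_k)\|_{L^2}\to0.\quad\Box$$

\section{Pointwise convergence and the equator}\label{sec:cap}

\subsection{Trajectories which stay above the equator}

Given a sequence $t_n\to+\infty$, consider the following property of a frequency $\omega$:
\begin{equation}\label{north}
M(t_n,\omega)\to e_3\qquad\text{and}\qquad\liminf_{t\to+\infty}z(t,\omega)>0 .
\end{equation}
It holds in particular when $M(t,\omega)\to e_3$.

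\begin{thm}\label{thm:cap}
Let $E\subset I$ have positive measure. Assume that, for every $\omega\in E$, $M$ satisfies (\ref{north}) along a sequence $(t_n)$ and $\widetilde M$ satisfies it along a sequence $(\widetilde t_n)$, both independent of $\omega$. Assume that $M_0=R\widetilde M_0$ on $E$, for a constant $R\in SO(3)$. Then $Re_3=e_3$. If $R=\Id$, then $w=\widetilde w$ a.e.
\end{thm}

\begin{Cor}\label{cor:cap}
For every control and every sequence $t_n\to+\infty$, the set of the $\omega\in I$ satisfying (\ref{north})
\begin{itemize}
\item[(a)] has measure zero, if $M_0$ is a constant different from $e_3$;
\item[(b)] has measure zero, if $M_0=\exp(\theta\Omega_x)M_*$, where $M_*$ is any given profile and $\theta$ avoids a countable set, which depends only on $M_*$;
\item[(c)] does not have full measure, if $M_0=e_3$ on a set of positive measure but not almost everywhere.
\end{itemize}
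In these three cases, no control gives $M(t,\omega)\to e_3$ almost everywhere.
\end{Cor}

For (a) and (c), compare with $\widetilde M\equiv e_3$. In case (c), full measure would give $w=0$, and then $|M-e_3|$ would be constant in time. For (b), attach to each exceptional $\theta\in[0,2\pi)$ a set of positive measure on which (\ref{north}) holds for some control and some sequence. By Theorem \ref{thm:cap}, these sets have pairwise negligible intersections, so there are at most countably many of them.

If $\liminf V=0$, the first half of (\ref{north}) holds almost everywhere along some sequence. In cases (a) and (b), it follows that $\liminf_tz(t,\omega)\leqslant0$ for almost every $\omega$.
\medskip

\textbf{Proof of Theorem \ref{thm:cap}:} Shrinking $E$, we may assume that it is compact and that $z,\widetilde z\geqslant c$ on $[t_*,+\infty)\times E$, for some $c\in(0,1)$ and $t_*\geqslant0$. Let
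$$\mathcal C:=\{\xi+\alpha-i\eta;\ \xi\in E,\ \eta\geqslant0,\ \alpha\in\R,\ |\alpha|\leqslant c\eta/2\}.$$
This is the closed region below a Lipschitz graph, and this graph contains $E$.
\medskip

\emph{First step: an invariant cap.} This step is a nonlinear form of Abel's theorem, close to Weyl's nested discs. Let $\omega=\xi+\alpha-i\eta\in\mathcal C$ and $T\geqslant t_*$. Set
$$\mathbf y(t):=e^{-\eta t}|Y^T(t,\omega)|^2\,\mathcal H(Y^T(t,\omega))\in\R^3 .$$
From (\ref{ZS}),
$$\dot{\mathbf y}=(u,v,\xi+\alpha)\times\mathbf y-\eta|\mathbf y|e_3,\qquad\Big|\frac d{dt}|\mathbf y|\Big|\leqslant\eta|\mathbf y| .$$
The control disappears from the derivative of the scalar product with $M=M(t,\xi)$. For $t\geqslant t_*$,
$$\frac d{dt}(M\cdot\mathbf y)=\alpha\,M\cdot(e_3\times\mathbf y)-\eta z|\mathbf y|\leqslant-\frac{c\eta}2|\mathbf y| .$$
So $M\cdot\mathbf y-\frac c2|\mathbf y|$ is nonincreasing on $[t_*,T]$. It is positive at $T$, hence
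\begin{equation}\label{capinv}
M\cdot\mathbf y\geqslant\frac c2|\mathbf y|\qquad\text{on }[t_*,T].
\end{equation}
The function $e^{c\eta t/2}M\cdot\mathbf y$ is also nonincreasing, and $|\mathbf y(0)|\geqslant e^{-\eta t_*}|\mathbf y(t_*)|$. Therefore
$$|\mathbf y(t)|\leqslant\frac2c\,e^{-\eta(ct/2-2t_*)}|\mathbf y(0)|,\qquad t\in[t_*,T].$$
Let $T'\geqslant T$, and let $\mathbf y_1$ be built from $Y^{T'}$ in the same way. The quantity
$$d(Y^T,Y^{T'})\sqrt{|\mathbf y||\mathbf y_1|}=e^{-\eta t}|\det(Y^T,Y^{T'})|$$
does not depend on $t$. Comparing its values at $0$ and $T$, we get
\begin{equation}\label{Cauchy}
d(\psi_T,\psi_{T'})\leqslant\frac2c\,e^{-\eta(cT/2-2t_*)}\qquad\text{on }\mathcal C .
\end{equation}

\emph{Second step: the two limits coincide.} By (\ref{capinv}) and $z\geqslant c$, the angle between $\mathbf y(t_*)$ and $-e_3$ is at least $\arcsin c$. Thus $|Y^T(t_*,\omega)|\leqslant C|Y_1^T(t_*,\omega)|$ on $\mathcal C$, uniformly in $T$. The function
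$$\Psi_T:=\psi_T/Y_1^T(t_*,\cdot)$$
is therefore holomorphic near $\mathcal C$, and $e^{-\eta t_*}\leqslant|\Psi_T|\leqslant C$ on $\mathcal C$.

The functions $H_n:=\det(\Psi_{t_n},U\widetilde\Psi_{\widetilde t_n})$ are uniformly bounded on $\mathcal C$. By (\ref{bord}), they tend to $0$ at every point of $E$. By the F.~and M.~Riesz theorem, harmonic measure and arc length have the same null sets on a rectifiable Jordan curve \cite[Chapter VI]{GM}. Applied to a bounded truncation of $\mathcal C$, this shows that $E$ has positive harmonic measure. Since $\log|H_n|$ is subharmonic, Fatou's lemma gives $H_n\to0$ in the interior of $\mathcal C$. Hence $d(\psi_{t_n},U\widetilde\psi_{\widetilde t_n})\to0$ there.
\medskip

\emph{Third step: conclusion.} Using (\ref{Cauchy}) for both solutions, we get, for $\xi\in E$ and $\eta>0$,
$$d(\psi_T,U\widetilde\psi_T)(\xi-i\eta)\leqslant\frac4c\,e^{-\eta(cT/2-2t_*)} .$$
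We apply Lemma \ref{lem:BM} with $\tau=cT/2-2t_*$ and let $T\to+\infty$. $\Box$

\subsection{The equator is the threshold}

\begin{thm}\label{thm:equator}
Let $M_0\in C^0([0,\pi],\Sp)$. There exist $w\in L^\infty_{loc}([0,+\infty))$ and $t_n\to+\infty$ such that
$$\|M(t_n)-e_3\|_{L^\infty}\to0\qquad\text{and}\qquad\liminf_{t\to+\infty}\ \min_\omega z(t,\omega)\geqslant0 .$$
\end{thm}

\textbf{Proof of Theorem \ref{thm:equator}:} By \cite[Corollary 1]{BCR}, every $H^1$ profile can be brought uniformly close to $e_3$ in finite time, with a control in $L^\infty_{loc}$. By density, this holds for continuous profiles. It is then enough to iterate the following claim, inserting pauses so that $t_n\to+\infty$.

\emph{If $M_0$ is continuous, $\|M_0-e_3\|_{L^\infty}\leqslant\delta\leqslant1$ and $\epsilon>0$, then some bounded control gives $\|M(T)-e_3\|_{L^\infty}\leqslant\epsilon$ and $z\geqslant-\delta-\epsilon$ on $[0,T]$.}

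We may use finitely many instantaneous rotations around $e_1$ and $e_2$, provided that the constraint holds along their whole arcs. Indeed, short rectangular pulses follow these arcs with any precision. The idea is to run the Lie bracket argument of \cite{LK09} near $e_1$, which is fixed by the $\pi$-pulses around $e_1$.

Call \emph{admissible} a path issued from $\Id$ and made of finitely many arcs of the flows of $\pm\Omega_x$, $\pm\Omega_y$, $\pm\omega\Omega_z$. Let $\mathfrak g$ be the set of $X\in C^0([0,\pi],\mathfrak{so}(3))$ with the following property. For all $r\in\R$ and $\epsilon'>0$, some admissible path ends within $\epsilon'$ of $\exp(rX)$ and stays within $\epsilon'$ of the arc $\{\exp(r'rX);\,0\leqslant r'\leqslant1\}$, in the uniform norm.

The set $\mathfrak g$ is closed. In the Lie--Trotter and commutator product formulas, the partial products stay uniformly close to the limiting arc. So $\mathfrak g$ is a Lie algebra. It contains $\Omega_x$, $\Omega_y$ and $\omega\Omega_z$, hence all the polynomials in $\omega$ with values in $\mathfrak{so}(3)$. By the Weierstrass theorem, $\mathfrak g=C^0([0,\pi],\mathfrak{so}(3))$.

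First apply $\exp(\frac\pi2\Omega_y)$. The profile $M_1$ so obtained is within $\delta$ of $e_1$, and $z\geqslant-\delta$ on the way. Let $X$ be continuous and such that $\exp(rX)M_1$, $0\leqslant r\leqslant1$, is the shortest arc from $M_1$ to $e_1$. Follow an admissible path for $\exp(X)$, with $\epsilon'=\epsilon/2$. The arcs of $-\omega\Omega_z$ are realized through
$$e^{-r\omega\Omega_z}=e^{\pi\Omega_x}e^{r\omega\Omega_z}e^{\pi\Omega_x}.$$
During this operation, the true state differs from the one given by the admissible path by a rotation around $e_1$. So the state stays within $\delta+\epsilon/2$ of $e_1$, and it ends within $\epsilon/2$ of $e_1$. We finish with $\exp(-\frac\pi2\Omega_y)$. $\Box$

\section{Comparison}\label{sec:comp}

The controls of \cite{BCR,BPR1} contain Dirac masses, which act as instantaneous rotations independent of $\omega$. A constant profile can then be sent to $e_3$ at once, and the control is no longer unique. The two obstructions nevertheless survive.

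\begin{Prop}\label{prop:Dirac}
Allow the controls to contain a locally finite sum of Dirac masses. Assume either (\ref{logint}), or that $M$ and $\widetilde M$ each satisfy (\ref{north}) for almost every $\omega$, along some sequence. If $M_0=\widetilde M_0$ on a set $E$ of positive measure, then $M_0=\widetilde M_0$ almost everywhere.
\end{Prop}

\textbf{Proof of Proposition \ref{prop:Dirac}:} The solutions of (\ref{ZS}) now jump by constant matrices of $SU(2)$. This affects neither Lemma \ref{lem:psi} (1)--(3) nor the quantities $M\cdot\mathbf y$ and $|\mathbf y|$.

Assume (\ref{logint}). Then (\ref{vertical}) still holds for almost every $\xi$ and $n$ large. By Duhamel's formula and (\ref{DT}),
$$|\psi_T(\xi-i\eta)-\psi_T(\xi)|\leqslant\eta\int_0^T|Y_2^T(t,\xi)|\,dt\leqslant\eta\sqrt{TD_T(\xi)} .$$
Taking $\eta=2^{-n}A$, we get $|F_n(\xi)|\leqslant e^{-A/(4\pi)}+CA\sqrt{\delta_n(\xi)}$ for every $A>0$. So $F_n(\xi)\to0$. But $|F_n|\to\frac12|M_0-\widetilde M_0|$ almost everywhere, by (\ref{bord}).

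In the second case, take a compact set $E'\subset I$ on which (\ref{north}) holds for both solutions, with uniform $c$ and $t_*$. We can make $|I\setminus E'|$ arbitrarily small, so that $|E\cap E'|>0$. Build $\mathcal C$ from $E'$. As before, $(H_n)$ is bounded and tends to $0$ inside $\mathcal C$. Hence its boundary values tend weakly to $0$, for the harmonic measure. On $E'$, $H_n$ converges pointwise, because $\mathcal H(Y^{t_n}(t_*,\xi))\to M(t_*,\xi)$, and similarly for $\widetilde M$. The limit thus vanishes almost everywhere on $E'$, which means that $M_0=\widetilde M_0$ there. $\Box$
\medskip

The local stabilization problem of \cite[section 1.3]{BPR1} asks for a feedback that makes $M(t)$ converge uniformly to a pole, from all nearby profiles. The two poles are equivalent under $M\mapsto-M$. Consider a smooth profile which equals $e_3$ on a subinterval but not everywhere. Such profiles are arbitrarily close to $e_3$ in $C^\infty$. By Proposition \ref{prop:Dirac} with $\widetilde M\equiv e_3$, no control makes them converge uniformly to $e_3$, even with Dirac masses. So, on any neighborhood which contains such a profile, this problem has no solution in the original variables. The change of variables of \cite{BPR1} cannot be removed.
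\medskip

Let us now consider the other meaning of ``bounded controls'' in \cite{BCR}.

\begin{Prop}\label{prop:energy}
Let $M_0$ be as in Corollary \ref{cor:neg} (a). For every $w\in L^2(0,+\infty)$, one has $\liminf_{t\to+\infty}V(t)>0$.
\end{Prop}

\textbf{Proof of Proposition \ref{prop:energy}:} Assume that $V(t_n)\to0$ with $t_n\to+\infty$, and that $M_0=Re_3$ on $E$. Take $\widetilde w=0$, so that $\widetilde\psi_T\equiv\widetilde\psi:=(1,0)$. By (\ref{Volterra}) and Young's inequality, $|\psi_{T,1}-1|\leqslant\|w\|_{L^2}^2/(4\eta)$. For $\eta>\|w\|_{L^2}^2$, we thus have $|\psi_T|\geqslant1/2$, and $d(\psi_T,\psi_{T'})\leqslant4e^{-\eta T}$ when $T'\geqslant T$.

The functions $\det(\psi_{t_n},U\widetilde\psi)$ are bounded by $1$ in the lower half-plane and tend to $0$ in $L^2(E)$. Hence they tend to $0$ in the open half-plane. So $d(\psi_T,U\widetilde\psi)\leqslant4e^{-\eta T}$ for $\eta$ large. Lemma \ref{lem:BM} gives $Re_3=e_3$ and then, with $R=\Id$, $w=0$. Thus $V$ is constant and $M_0=e_3$ a.e., which is excluded. $\Box$
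\medskip

We conclude with the example $M_0\equiv-e_3$, for locally integrable controls. If the tolerance is prescribed in advance, a single pulse inverts the ensemble. If the error only has to tend to $0$ along a sequence of times, uniform convergence is possible, but almost every spin must come back arbitrarily close to the equator, or below it, at arbitrarily late times. If the error has to tend to $0$ as $t\to+\infty$, uniform convergence is impossible, whereas convergence in $L^2$ is possible with arbitrarily weak fields. For this last problem, the bound $\|M(t)-e_3\|_{L^2}=O((\log t)^{-\beta})$ can be achieved if and only if $\beta\leqslant1/2$, with or without a bound on the amplitude.

\end{document}
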